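\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dest}{dest}
\DeclareMathOperator{\avg}{avg}

\title{A Short Proof of the Risk Bound For Mode Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mode clustering groups points according to the mode they reach by gradient
ascent. Azizyan, Chen, Singh and Wasserman showed that, when the density is
estimated, errors on the cluster cores are exponentially unlikely. We give a
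short deterministic proof. It needs neither the stability theorem for critical
points of Morse functions nor a concentration inequality. The idea is that the
true density increases along the estimated flow. The proof also gives larger
cores, with a margin that is quadratic rather than linear in the estimation
error.
\end{abstract}

\section{Introduction}

In mode clustering, each point climbs the density along its gradient, and two
points are grouped together if they arrive at the same mode. In practice they
climb an estimate of the density. The main theorem of \citet[Theorem 4]{ACSW},
hereafter ACSW, says that the two clusterings agree on the cluster cores, except
with exponentially small probability. The core of a cluster is the part where
the density exceeds all its values on the cluster boundary by a margin
proportional to the estimation error.

In this paper we give a simpler proof. The original has three layers. A
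stability theorem matches every critical point of the estimate with a critical
point of the density. A six-part geometric argument locates these points
relative to the cores and confines the flow. Finally, uniform bounds derived
from Talagrand's inequality control the kernel estimator and two of its
derivatives.

We use one inequality instead. Away from the mode, the height of the density
above the cluster boundary is at most a constant times the squared norm of the
gradient. So on a core, away from the mode, the gradient is larger than its
estimation error, and the estimated flow climbs the \emph{true} density. Such a
flow can neither leave the core nor come to rest before it nears the mode. Near
the mode the estimate is strictly concave, so there is only one place to stop.

\medskip\noindent\emph{Outline.}
Sections 2 and 3 contain the definitions. The whole proof of the theorem is in
Sections 4.1--4.3. The rest is supplementary. Section 4.4 bounds the overall
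risk. Sections 4.5 and 4.6 concern an unspecified constant $A=A(p)$ in the
margin of ACSW. Their bound $e^{-nb}$ holds when $A$ is large enough. We show
that the bound $e^{-bnh^{d+4}}$, where $h$ is the bandwidth, holds for every
$A>0$, and that $e^{-nb}$ does not. Section 5 concludes.

\medskip\noindent\emph{Related Work.}
The method goes back to \citet{FH}. The cores, and the plan of trapping the
estimated flow in a core that contains one critical point, are due to ACSW.
Their stability theorem comes from \citet{Chazal}. Their result is restated in
\citet{W18}, and we know of no other proof of it. The closest later work is
\citet[Section 4.1]{AQ}, where stability of level sets, modes and basins is used
to prove that hill-climbing methods are consistent. \citet{CGW17} bound the
displacement of the cluster boundaries under an extra condition along those
boundaries, and \citet{ZC} use a related condition for a variant of density peak
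clustering. No such condition is needed here.

Our tools are classical. Lemma \ref{lem:gradient} is a one-sided form of the
gradient inequality of \citet{Loj} and \citet{Polyak}, in the easy
non-degenerate case. Lemma \ref{lem:trap} is a Lyapunov argument. Using the
Hessian to show that there is only one estimated mode near a true mode is
standard; see, for example, \citet{CGW16}.

\medskip\noindent\emph{Notation:}
The density is $p$, and $g=\nabla p$, $H=\nabla^2p$. We write $\|\cdot\|$ for
the Euclidean norm of a vector or of the entries of a matrix; the latter
dominates the operator norm. For symmetric matrices, $\preceq$ and $\prec$ are
the semidefinite and definite orders. Boundaries are taken in $\R^d$.

\section{Mode Clustering and Gradient Flows}

\subsection{Gradient Flows}

Let $f$ be a $C^2$ function on an open subset of $\R^d$. It is \emph{Morse} if
its Hessian is invertible at each critical point. A \emph{mode} is a critical
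point with negative definite Hessian. The \emph{path} of $f$ from $x$ solves
\[
\pi'(t)=\nabla f(\pi(t)),\qquad \pi(0)=x,
\]
and its limit as $t\to\infty$ is the \emph{destination} of $x$. The function $f$
is non-decreasing along paths, and a critical point is its own destination. We
use one textbook fact \citep[Section 9.3 and Chapter 17]{HSD}.

\begin{quote}
(F) A path that never leaves a compact subset of the domain is defined for all
$t\ge0$, and its limit points as $t\to\infty$ are critical points of $f$.
\end{quote}

\subsection{Clusters}

Let $p$ be a bounded density that is continuous on its support $\K$ and $C^2$ on
the interior $U$ of $\K$. Suppose that it has finitely many modes
$m_1,\dots,m_k$. Write $\dest(x)$ for the destination under $p$. The
\emph{clusters} are $\C_j=\{x\in U:\dest(x)=m_j\}$. Let $c(x,y)$ be $1$ if $x$
and $y$ have a common destination and $0$ otherwise. Put
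\[
\xi_j=\sup_{\partial\C_j}p,\qquad
S_j=\{x\in\C_j:\ p(x)>\xi_j\},\qquad
\C_j^\dagger(a)=\{x\in\C_j:\ p(x)\ge\xi_j+a\}.
\]
We call $\C_j^\dagger(a)$ the \emph{core} with margin $a$, and we let
$\C^\dagger(a)=\bigcup_j\C_j^\dagger(a)$. Throughout we assume the following.

\begin{quote}
(M) The density $p$ is Morse on $U$, each $S_j$ is bounded, and
$\liminf\|g(x)\|>0$ as $x\in U$ tends to any point of $\partial\K$.
\end{quote}

\noindent
This covers the setting in which ACSW define their constant $A(p)$: a Morse
density with compact support and non-vanishing gradient on the boundary of the
support. It also covers Morse densities on $\R^d$ that vanish at infinity and
have all $\xi_j>0$.

Since $p\le\xi_j$ on $\partial\C_j$, the set $S_j$ is open. For the same reason,
a core with $a>0$ equals $\overline{\C_j}\cap\{p\ge\xi_j+a\}$, so it is a
compact subset of $S_j$. A cluster with $S_j$ empty has no such core, and we
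ignore it. Otherwise $m_j\in S_j$, because $p$ is non-decreasing along paths.

\section{Estimated Clusters}

Any $C^2$ function $\hat p$ on $\R^d$ has its own paths, and hence its own
clustering function $\hat c$. We measure its error by
\[
\eta_0=\sup_U|\hat p-p|,\quad
\eta_1=\sup_U\|\nabla\hat p-g\|,\quad
\eta_2=\sup_U\|\nabla^2\hat p-H\|,\quad
\eta=\max\{\eta_0,\eta_1,\eta_2\}.
\]
The main example is the kernel estimator
\[
\hat p_h(x)=\frac1{nh^d}\sum_{i=1}^n\varphi\Bigl(\frac{x-X_i}{h}\Bigr),
\]
where $X_1,\dots,X_n$ are iid with density $p$ and $\varphi$ is the standard
Gaussian density. The form of the estimator plays no role until Section 4.5. The
\emph{clustering risk} $R$ is the expected fraction of pairs $i<j$ with
$\hat c(X_i,X_j)\ne c(X_i,X_j)$.

\section{Bounding the Risk}

When we work with one cluster we drop the index and write $\C,m,\xi,S$.

\subsection{A Gradient Inequality}

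\begin{lemma}\label{lem:gradient}
Let $B$ be an open ball centered at $m$. There is $L>0$ such that
\[
p(x)-\xi\le L\|g(x)\|^2\qquad\text{for all }x\in S\setminus B.
\]
\end{lemma}

\begin{proof}
The only critical point in $\C$ is $m$, so $g\ne0$ on $S\setminus B$. Suppose
that $(p(x_i)-\xi)/\|g(x_i)\|^2\to\infty$ along a sequence in $S\setminus B$.
Then $g(x_i)\to0$, and we may assume that $x_i\to z$. By (M), $z$ lies in $U$
and is a critical point. Since $z\ne m$, it is not in $\C$. Thus
$z\in\partial\C$ and $p(z)\le\xi$. Taylor's theorem gives
\[
p(x_i)-\xi\le p(x_i)-p(z)=O(\|x_i-z\|^2),
\]
and $\|x_i-z\|=O(\|g(x_i)\|)$ because $H(z)$ is invertible. So the ratio is
bounded, a contradiction.
\end{proof}

\subsection{The Cluster Cores}

The next lemma says when a core traps the estimated flow.

\begin{lemma}\label{lem:trap}
Let $Q$ be the core of $\C$ with margin $a>0$. Let $B\subset Q$ be a non-empty
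convex set on which $p>\xi+a$. Suppose that
\begin{equation}\label{eq:conditions}
\|\nabla\hat p-g\|<\|g\|\ \text{ on }Q\setminus B,
\qquad
\nabla^2\hat p\prec0\ \text{ on }B.
\end{equation}
Then $\hat p$ has exactly one critical point in $Q$. It is a mode, and every
path of $\hat p$ that starts in $Q$ stays in $Q$ and converges to it.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:uphill}
g^T\nabla\hat p>0\quad\text{on }Q\setminus B.
\end{equation}
The left side is the derivative of $p$ along the paths of $\hat p$. Since $Q$ is
closed and $S$ is open, a path can first leave $Q$ only at a point of $Q$ where
$p=\xi+a$. Such a point is not in $B$, so $p$ is strictly increasing along the
path there. Hence no path leaves $Q$.

By \eqref{eq:uphill} again, all critical points of $\hat p$ in $Q$ lie in $B$.
There $\hat p$ is strictly concave, so it has at most one, and that one is a
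mode. A path in the compact set $Q$ has limit points, and by (F) they are
critical. So the critical point exists and every path in $Q$ converges to it.
\end{proof}

\begin{theorem}\label{thm:cores}
There are $L,\kappa>0$, depending only on $p$, with the following property. If
$\eta_1,\eta_2<\kappa$ and $a>L\eta_1^2$, then $\hat c(x,y)=c(x,y)$ for all
$x,y\in\C^\dagger(a)$.
\end{theorem}

\begin{proof}
Fix a cluster. Choose $\lambda>0$ and an open ball $B\subset S$ centered at $m$
on which $H\preceq-\lambda I$ and $p>\xi+\lambda$. Take $L$ from Lemma
\ref{lem:gradient} and let $\kappa=\min\{\lambda,\sqrt{\lambda/L}\}$. Then
$L\eta_1^2<\lambda$. Decreasing $a$ enlarges the core $Q$, so we may assume that
$L\eta_1^2<a\le\lambda$. Now
\[
L\eta_1^2<a\le p-\xi\le L\|g\|^2\ \text{ on }Q\setminus B,
\qquad
\nabla^2\hat p\preceq(\eta_2-\lambda)I\prec0\ \text{ on }B.
\]
By Lemma \ref{lem:trap}, all points of $Q$ have the same estimated destination,
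and it lies in $\C$. The clusters are disjoint, so different cores have
different estimated destinations. Take the largest $L$ and the smallest $\kappa$
over the $k$ clusters.
\end{proof}

\subsection{Bounding the Risk Over the Cores}

As in ACSW, suppose that $C_g=\sup_U\|g\|$ is finite, and put
\begin{equation}\label{eq:margin}
a=C_gA\eta+2\eta_0,\qquad \X=\{X_i:\ X_i\in\C^\dagger(a)\}.
\end{equation}
Let $E$ be the event that $\hat c(X_i,X_j)\ne c(X_i,X_j)$ for some
$X_i,X_j\in\X$. Their theorem makes two assertions about $\hat p_h$, for a
constant $A=A(p)$.
\begin{enumerate}
\item[(I)] If $p(m_j)>2A\eta C_g+2\eta_0+\xi_j$ for all $j$, then $E$ does not
occur.
\item[(II)] If $h\to0$ and $nh^{d+4}\to\infty$, then $\Prob(E)\le e^{-nb}$ for
some $b>0$ that does not depend on $d$.
\end{enumerate}
The constant comes from their stability lemma, which says that a small
perturbation moves the critical points by at most $A\eta$. That lemma gives no
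value for $A$, and it remains true when $A$ is increased.

\begin{theorem}\label{thm:main}
Let $\hat p$ be any $C^2$ estimator.
\begin{enumerate}
\item For every $A>0$ there is $\kappa_A>0$, depending only on $p$ and $A$, such
that $E$ does not occur when $\eta<\kappa_A$.
\item There is $A_0=A_0(p)$ such that, for $A\ge A_0$, the event $E$ does not
occur for any sample. In particular (I) holds, and (II) holds for every $b>0$,
every $n$ and every $h$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:}
No probability is needed because the margin \eqref{eq:margin} is itself random: a
poor estimate is judged on smaller cores. Cores that do not depend on the sample
are treated in Section 4.5.

\begin{proof}
1. Let $\kappa_A=\min\{\kappa,C_gA/L\}$. If $\eta=0$, the two flows coincide on
$U$. If $0<\eta<\kappa_A$, then $a\ge C_gA\eta>L\eta^2\ge L\eta_1^2$ and Theorem
\ref{thm:cores} applies.

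2. Choose $A_0$ so that $C_gA_0\ge L\kappa$ and $C_gA_0\kappa>\sup p$. Let
$A\ge A_0$. Then $\kappa_A=\kappa$, so part 1 covers the case $\eta<\kappa$. If
$\eta\ge\kappa$, then $a>\sup p$ and $\X$ is empty.
\end{proof}

This completes the proof of the theorem of ACSW.

\subsection{Beyond the Cores}

The quadratic margin in Theorem \ref{thm:cores} carries over to the overall
risk.

\begin{corollary}\label{cor:risk}
Suppose also that $p$ is continuous on $\R^d$ and vanishes at infinity. Let
$\bar\xi=\max_j\xi_j$. For $0<\epsilon<\kappa$,
\[
R\le 2\,\Prob\bigl(p(X_1)\le\bar\xi+L\epsilon^2\bigr)
+\Prob(\eta_1>\epsilon\ \text{ or }\ \eta_2\ge\kappa).
\]
\end{corollary}

\noindent\textbf{Remark:}
Under the low noise condition $\Prob(p(X_1)<t)\le t^\beta$, the first term is at
most $2(\bar\xi+L\epsilon^2)^\beta$. In Corollary 5 of ACSW, the margin that
corresponds to $L\epsilon^2$ is a multiple of $\eta$.

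\begin{proof}
On each connected component of $\{p>\bar\xi\}$, the density attains its maximum,
necessarily at some mode $m_j$. The component misses $\partial\C_j$, so it lies
in $\C_j$. Thus any two points with $p>\bar\xi+L\epsilon^2$ belong to
$\C^\dagger(a)$ for some $a>L\epsilon^2$. By Theorem \ref{thm:cores}, they are
clustered correctly when $\eta_1\le\epsilon$ and $\eta_2<\kappa$. Apply a union
bound to each pair.
\end{proof}

\subsection{Arbitrary Constants and Fixed Cores}

Now let $A>0$ be arbitrary. The computation in ACSW leads to an exponent of
order $nh^{d+4}$, which its last step replaces by $nb$. We prove the bound with
exponent $nh^{d+4}$, both for their cores and for fixed cores. The condition
$nh^{d+4}\to\infty$ needs no logarithmic factor. For $d=1$, this threshold for
spurious modes is familiar from \citet{MMF}.

Because the conditions \eqref{eq:conditions} are pointwise, it is enough to
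control $W=\hat p_h-\E\hat p_h$ on one small cube at a time. We do this with the
standard Sobolev device of bounding a supremum by averages of derivatives.

\begin{lemma}\label{lem:cube}
There is $c_0>0$, depending only on $d$ and $\sup p$, such that for every
axis-parallel cube $T$ of side $h$, every multi-index $\beta$ with
$|\beta|\le2$, and $0<t\le1$,
\[
\Prob\Bigl(h^{|\beta|}\sup_T|\partial^\beta W|>t\Bigr)\le2e^{-c_0nh^dt^2}.
\]
\end{lemma}

\begin{proof}
On an interval of length $h$ we have $\sup|f|\le\avg|f|+h\avg|f'|$. Using this
in each coordinate in turn gives
\[
Z\equiv2^{-d}nh^{d+|\beta|}\sup_T|\partial^\beta W|
\le2^{-d}\sum_{\alpha\in\{0,1\}^d}\avg_{x\in T}|Z_{\alpha+\beta}(x)|,
\]
where $Z_\gamma(x)=nh^{d+|\gamma|}\partial^\gamma W(x)=\sum_i(Y_i-\E Y_i)$ and
$Y_i=(\partial^\gamma\varphi)((x-X_i)/h)$. There is $M$, depending only on $d$
and $\sup p$, such that $|Y_i|\le M$ and $\E Y_i^2\le Mh^d$ whenever
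$|\gamma|\le d+2$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E e^{s|Z_\gamma(x)|}\le2e^{Mnh^ds^2}\qquad\text{for }0\le s\le1/(2M).
\]
By Jensen's inequality, $\E e^{sZ}$ obeys the same bound. Markov's inequality
with $s=t/(2^{d+1}M)$ gives the result with $c_0=1/(4^{d+1}M)$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $\hat p=\hat p_h$ with $h\to0$ and $nh^{d+4}\to\infty$. Let $a$ be a fixed
positive number, or let it be given by \eqref{eq:margin} with any fixed $A>0$.
There is $b>0$, depending on $p$, $d$ and the fixed $a$ or $A$, such that for
all large $n$,
\[
\Prob\Bigl(\hat c(x,y)\ne c(x,y)\text{ for some }x,y\in\C^\dagger(a)\Bigr)
\le e^{-bnh^{d+4}}.
\]
\end{theorem}

\begin{proof}
1. For the random margin, the proof of Theorem \ref{thm:main} shows that an
error requires $\eta\ge\kappa_A$, and then $a\ge C_gA\kappa_A$. So it suffices
to treat fixed $a$. Fix a cluster and decrease $a$ so that $p(m)>\xi+a$. The
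core $Q$ is compact and its only critical point is the mode. Hence there is
$\lambda>0$ with $H(m)\preceq-\lambda I$ and $\|g(x)\|\ge\lambda\|x-m\|$ on $Q$.
Cover $\R^d$ by the cubes $T_v=m+hv+[-h/2,h/2]^d$, $v\in\mathbb{Z}^d$. Then
\[
\|g\|\ge\lambda h\|v\|/2\quad\text{on }T_v\cap Q.
\]
We apply Lemma \ref{lem:trap} with $B=T_0$, which is allowed when $h$ is small.

2. Uniformly on $Q$, the bias of $\nabla^2\hat p_h$ is $o(1)$ and the bias of
$\nabla\hat p_h$ is $o(h)$. To see this, use a smooth cutoff to replace $p$ by a
compactly supported $C^2$ function $f$ that equals $p$ near $Q$. On $Q$, this
changes the derivatives of the Gaussian convolution $\E\hat p_h$ by less than
any power of $h$. For $f$, the two biases are
\[
\int\bigl[\nabla^2f(x+hu)-\nabla^2f(x)\bigr]\varphi(u)\,du,\qquad
\int\bigl[\nabla f(x+hu)-\nabla f(x)-h\nabla^2f(x)u\bigr]\varphi(u)\,du.
\]
They are $o(1)$ and $o(h)$ because $\nabla^2f$ is bounded and uniformly
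continuous.

3. By steps 1 and 2, for large $n$ the conditions \eqref{eq:conditions} hold
provided that
\[
\sup_{T_0}\|\nabla^2W\|\le\lambda/2
\qquad\text{and}\qquad
\sup_{T_v}\|\nabla W\|\le\lambda h\|v\|/4
\]
for all $v\ne0$ such that $T_v$ meets $Q$. Apply Lemma \ref{lem:cube} to each
entry, with $t=\lambda h^2/(2d)$ and $t=\lambda h^2\|v\|/(4\sqrt d)$
respectively. Both are eventually at most $1$, since $h\|v\|$ is bounded. With
$N=nh^{d+4}$ and a constant $c_1>0$, the probability of failure is at most
\[
2d^2e^{-c_1N}+2d\sum_{v\ne0}e^{-c_1N\|v\|^2}=O(e^{-c_1N}).
\]
Sum over the $k$ clusters. If none fails, then each core has a single estimated
destination, which lies in its own cluster, and there is no error.
\end{proof}

\subsection{A Gaussian Example}

Finally we show that (I) and (II) do need $A$ to be large. Let $d=1$ and let $p$
be the equal mixture of $N(-2\sigma,\sigma^2)$ and $N(2\sigma,\sigma^2)$. It has
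two modes $\pm m$ and a minimum at $0$, with $\xi=p(0)>0$. Its support is not
compact, but it satisfies (M), and it has the bounded derivatives that the
kernel bounds in ACSW require. Take $A=2/\min\{|p''(m)|,p''(0)\}$, so that a
small perturbation moves each of the three critical points by at most $A\eta$.

\begin{proposition}\label{prop:example}
Let $\sigma$ be large and fixed, and let $h=n^{-1/7}$. There is $C$ such that,
for large $n$, with probability at least $\exp(-Cn^{5/7})$ the hypothesis of (I)
holds and $E$ occurs.
\end{proposition}

\begin{proof}
Choose a smooth, even, compactly supported $\psi$ with $\int\psi=0$ and
$\int\psi\varphi''=2$. Then $\Psi=\psi*\varphi$ is even and $\Psi''(0)=2$, so we
can fix $u>0$ with $\Psi'(u)>u$. Put $\mu=|p''(m)|$ and $M=\sup|\Psi''|$. As
$\sigma$ varies, $A\mu$ is constant, $C_g\propto\sigma^{-2}$ and
$p(m)-\xi\propto\sigma^{-1}$. So for large $\sigma$ we have
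$2C_gA\mu M<p(m)-\xi$.

Draw the sample from $q_n(x)=p(x)+\mu h^2\psi((x-m)/h)$, which is a density for
large $n$. We still define $\eta$, $\X$ and $E$ in terms of $p$. Integration by
parts bounds the $r$th derivative of $\hat p_h-\E\hat p_h$ by $O(h^{-1-r})$
times the Kolmogorov--Smirnov statistic, which is $O_P(n^{-1/2})=o_P(h^3)$. Also
$\E\hat p_h$ equals $p+\mu h^2\Psi((\cdot-m)/h)$ up to an error that is $O(h^2)$
together with its first two derivatives. Hence $\eta_0\to0$ and $\eta\to\mu M$
in probability, and
\[
\hat p_h'(m\pm uh)=\pm\mu h\,(\Psi'(u)-u)+o_P(h).
\]
So, with probability tending to one, the hypothesis of (I) holds, the core
contains a fixed interval around $m$, and the estimated flow points away from
$m$ at both $m-uh$ and $m+uh$. With probability tending to one, that interval
also contains sample points on both sides of $[m-uh,m+uh]$. These have different
estimated destinations, so $E$ occurs.

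Since $q_n\le(1+O(h^2))p$, the same event has probability at least
$\frac12(1+O(h^2))^{-n}$ under $p$. Now use $nh^2=n^{5/7}$.
\end{proof}

\section{Conclusion}

The risk bound over the cluster cores follows from two facts. Away from the
mode, the true density is a Lyapunov function for the estimated flow. Near the
mode, the estimate is concave. The saddle points of the estimate never have to
be located or counted.

Like the constants in ACSW, our $L$ and $\kappa$ depend on $p$. Rates for a
sequence of densities in growing dimension require control of these constants
along the sequence, and we have not addressed that problem. It would be useful
to have explicit values for particular families, such as Gaussian mixtures.

\end{document}
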